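\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\def\e{\mathrm{e}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Re{\mathrm{Re}}
\def\Im{\mathrm{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\pc}{\mathsf{const}}
\newcommand{\po}{\mathsf{open}}
\newcommand{\pf}{\mathsf{feed}}
\newcommand{\pin}{\mathsf{intr}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\title{The limits of Poisson probing for estimating the job-size distribution of an M/G/1 queue}
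\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The workload of an M/G/1 queue is read by $n$ probes separated by exponential times. The observer chooses the probing rates, but the probe times are not recorded. We determine the minimax mean square error for the job-size distribution function at a fixed point $x>0$. The class considered has load bounded away from one, bounded third moment, and characteristic function bounded by $C_0s^{-\eta}$. For a fixed probing rate, Ravner obtained an upper bound of order $n^{-\eta/(1+\eta)}$. For $\eta>1$ we show that the best constant rate gives the order $n^{-4\eta/(4\eta+1)}$, that varying the rate gives $(\log n)^2/n$, and that no rule for choosing the rates from past observations improves this order. The constant in front of $(\log n)^2/n$ is found with and without feedback. With feedback it doubles if every probe adds a fixed amount of work. With varying rates the optimal order is $(\log n)^3/n$ for $\eta=1$ and $n^{-2\eta/(1+\eta)}$ for $\eta<1$. For probes that add no work, the same orders and constants are attained when the arrival rate is only known to lie in a compact subinterval of $(0,\infty)$.
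\end{abstract}

\noindent\textbf{Keywords} M/G/1 queue ; Poisson probing ; Minimax lower bound ; Sequential design ; Exact asymptotic risk ; Job-size estimation.

\section{Introduction}\label{sec:intro}

When the arrivals to a queue cannot be watched, its input has to be inferred from occasional readings of the workload. An observer with a limited number of probes must decide how fast to send them. Slow probes give nearly independent readings, but each reading mixes many jobs. Fast probes isolate single jobs, but most of them see no arrival at all.

Ravner \cite{R} estimated the job-size cumulative distribution function (CDF) $G$ of an M/G/1 queue from $n$ readings taken at Poisson times. He bounded the mean square error (MSE) by $Cn^{-\eta/(1+\eta)}$, where $\eta$ is the decay exponent of the characteristic function (CF) of $G$, and asked whether this order is optimal. He also raised the cases of an unknown arrival rate and of probes that add work to the queue. The probing rate does not enter his bound, and the simulations in \cite{R,RBM} favour slow probing.

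Here the probing rates are treated as part of the statistical procedure, and we determine how far the bound can be improved. The improvement is polynomial for every $\eta$, and it comes from fast probing on many time scales. The parametric order $1/n$ is never reached.

\medskip
We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$ for large $n$. The $L^p$ norm of a function or random variable is $\|\cdot\|_p$, and $\mathsf{F}f(s)=\int\e^{isy}f(y)\diff y$. Positive constants $c,C$ may change from line to line. They may depend on $x$, on the parameters of the model and the class, and on fixed tuning constants. They do not depend on $n$, on $G$, on the probing rates or on the workload.

\subsection{Model and objective}\label{sec:model}

Jobs arrive at Poisson rate $\lambda$ and work is processed at unit speed. A generic job size $B$ has CDF $G$ and CF $\gamma$, and $\rho=\lambda\E[B]$. The rate $\lambda$ is known until Section~\ref{sec:lambda}.

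Probe $j$ is sent at time $T_j$. It reads the workload $V_j$ and then adds a known amount $d\geq0$ of work. We have $T_0=0$ and $T_j=T_{j-1}+E_j/\xi_j$, where the $E_j$ are standard exponential variables, independent of each other, of $V_0$ and of the input. A \emph{policy} selects $\xi_j\in(0,\infty)$, possibly with independent randomization, from the history $\F_{j-1}$ generated by $(V_0,\xi_1,V_1,\ldots,\xi_{j-1},V_{j-1})$. An estimator is an $\F_n$-measurable variable. Thus, as in \cite{R}, \emph{the times $T_j$ are not part of the data}. We compare four classes of policies, all of which may depend on $n$.
\begin{itemize}
\item $\pc$: $d=0$, and all $\xi_j$ equal one deterministic rate. This is the scheme of \cite{R}.
\item $\po$: $d=0$, and the rates are chosen without looking at the readings.
\item $\pf$: $d=0$, and every policy is allowed.
\item $\pin$: $d>0$ is fixed (intrusive probes), and every policy is allowed.
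\end{itemize}
For a class $\Pi$ of policies, a class $\G$ of distributions and a fixed $x>0$, our object is
\[
\Risk_n^\Pi(x)=\inf_{\text{policy}\in\Pi}\ \inf_{\widehat G}\ \sup_{G\in\G}\E\big[(\widehat G-G(x))^2\big].
\]

The upper bounds use weighted versions of the estimator of \cite{R,RBM}. Let $W_j=V_{j-1}+d$ be the workload at the start of the $j$th interval, and put $Y_j=V_j-W_j$. With $\zeta(s)=\lambda(\gamma(s)-1)$, define
\[
U_j(s)=\xi_j(\e^{isY_j}-1)+is\one\{V_j>0\}\e^{isY_j},\qquad Z_j(s)=U_j(s)-\zeta(s)\e^{isY_j}.
\]
The variable $Z_j(s)$ has mean zero given $\F_{j-1}$ and $\xi_j$; see Section~\ref{sec:prelim}. For weights $w_j(s)$ determined by $\F_{j-1}$ and $\xi_j$, set
\begin{equation}\label{eq:ratio}
D(s)=\frac1n\sum_{j=1}^nw_j(s)\e^{isY_j},\qquad
\widehat\zeta(s)=\frac{1}{nD(s)}\sum_{j=1}^nw_j(s)U_j(s).
\end{equation}
Then $\widehat\zeta-\zeta=N/D$, where $N(s)=n^{-1}\sum_jw_j(s)Z_j(s)$ is an average of martingale differences.

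To pass from $\zeta$ to $G$, let
\[
\Lambda_x[f]=\frac1\pi\int_0^\infty\frac1s\,\Im\{f(s)\e^{-isx}\}\diff s .
\]
The Gil-Pelaez inversion formula states that $\Lambda_x[\gamma]=\frac12-G(x)$ for continuous $G$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and put $\chi_h(s)=\chi(s/h)$. The odd function $\Phi_0(z)=\pi^{-1}\int_0^\infty\chi(u)u^{-1}\sin(uz)\diff u$ has a Schwartz derivative with integral one. Hence $\Lambda_x[\chi_h]=\Phi_0(-hx)$ tends to $-\frac12$ faster than any power of $1/h$, while $\Lambda_0[\chi_h]=0$. If $|\gamma(s)|\leq C_0s^{-\eta}$, it follows that
\begin{equation}\label{eq:bias}
\Lambda_x[\chi_h\zeta]=\lambda(1-G(x))+O(h^{-\eta}),\qquad \Lambda_0[\chi_h\zeta]=\lambda/2+O(h^{-\eta}).
\end{equation}

\subsection{Main contributions}

The following statements hold for fixed $x>0$ under Assumptions~\ref{ass:G} and~\ref{ass:stat} below.
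\begin{itemize}
\item We find the order of $\Risk_n^\Pi(x)$ for all four classes and every $\eta>0$. Tuning a constant rate already improves the bound of \cite{R} by a power of $n$. Varying the rate gains a further power.
\item The lower bounds for varying rates cover arbitrary feedback. For $\eta<1$ they show that the bound of \cite{R} can be squared and no more. For $\eta>1$ they show that a factor $(\log n)^2$ over the parametric order is unavoidable, however large $\eta$ is.
\item For $\eta>1$ we find the exact asymptotic risk in the classes $\po$, $\pf$ and $\pin$. Feedback gains a factor strictly between one and two. Intrusion costs a factor of exactly two, for every $d>0$.
\item For $d=0$, knowing only positive lower and upper bounds on $\lambda$ changes neither the orders nor the constants.
\end{itemize}

\subsection{Related literature}

Nonparametric inference from M/G/1 workload samples goes back to Hansen and Pitts \cite{HP}, and inverse problems for probing are surveyed in \cite{BKV}. The estimating equation used here is due to Ravner, Boxma and Mandjes \cite{RBM}, in the Fourier form of \cite{R}. It rests on the transient transform of \cite{KBM}. Duffie and Glynn \cite{DG} give moment conditions of this type for Markov processes sampled at state-dependent rates. The efficient use of workload readings is posed as an open problem in \cite{R22}. In parametric settings, probe separation is studied for the M/D/1 queue in \cite{NW}, and the dependence of Fisher information on the sampling rate is studied for a compound Poisson process in \cite{DH}. These works do not optimize a nonparametric risk over the probing rates.

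The closest recent result is that of Jacobovic and Kobzantsev \cite{JK}. For equidistant readings they obtain a mean absolute error of $O(n^{-1/2}\log n)$ under differentiability and moment conditions, without stability or knowledge of $\lambda$. They keep the intervals in which the queue cannot empty and apply the decompounding estimator of \cite{dBM}. Theirs is an upper bound for a different experiment, in which elapsed times are known and the drift can be subtracted exactly. In our experiment the unknown elapsed time acts as a measurement error, and the logarithm is shown to be necessary.

Several of our tools are borrowed. Selecting intervals by their initial workload appears in \cite{RBM,JK}. Weighting each observation, frequency by frequency, according to its error distribution is the idea of Delaigle and Meister \cite{DelM} in heteroscedastic deconvolution. Direct inversion for a CDF follows \cite{DGJ,R}. The lower bounds use the van Trees inequality \cite{GL} and the Wiener--Hopf factorization (see \cite{DM}). The least favourable perturbation is a truncated logarithm, the classical function showing that point evaluation is unbounded on the Sobolev space $H^{1/2}$.

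\subsection{Organization of the paper}

Section~\ref{sec:main} states the theorems, describes the optimal procedures, and reduces the theorems to four propositions. These are proved in Section~\ref{sec:proofs}. Section~\ref{sec:lambda} treats an unknown arrival rate, and Section~\ref{sec:conc} lists open questions.

\section{Main results}\label{sec:main}

\begin{assumption}\label{ass:G}
Constants $\delta\in(0,\frac12)$ and $M,\eta,C_0>0$ are given. The class $\G$ consists of all distributions on $[0,\infty)$ such that
\[
\text{(a) }\ \lambda\E[B]<1-\delta,\qquad\text{(b) }\ \E[B^3]<M,\qquad\text{(c) }\ \sup_{s>0}s^\eta|\gamma(s)|<C_0,
\]
and it is not empty.
\end{assumption}

\begin{assumption}\label{ass:stat}
$V_0$ has the stationary workload distribution of the unprobed queue.
\end{assumption}

These are the conditions of \cite{R}, except that (c) is written there as a limit as $s\to\infty$. A bias bound that is uniform over $\G$ needs the inequality at finite $s$, which is how it is used in \cite{R}. If $\eta>1$, then (c) and Fourier inversion show that the members of $\G$ have densities $g$ that are uniformly bounded and uniformly equicontinuous on $\mathbb{R}$.

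\begin{theorem}\label{thm:const}
Under Assumptions~\ref{ass:G} and~\ref{ass:stat}, for every $x>0$,
\[
\Risk_n^{\pc}(x)\asymp
\begin{cases}
n^{-\frac{2\eta(1+\eta)}{1+2\eta(1+\eta)}}, & \eta<1,\\
n^{-4/5}(\log n)^{2/5}, & \eta=1,\\
n^{-\frac{4\eta}{4\eta+1}}, & \eta>1.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{ass:G} and~\ref{ass:stat}, for every $x>0$ and $\Pi\in\{\po,\pf,\pin\}$,
\[
\Risk_n^{\Pi}(x)\asymp
\begin{cases}
n^{-\frac{2\eta}{1+\eta}}, & \eta<1,\\
(\log n)^3/n, & \eta=1,\\
(\log n)^2/n, & \eta>1.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{ass:G} and~\ref{ass:stat} hold with $\eta>1$. For every $x>0$ and $\Pi\in\{\po,\pf,\pin\}$,
\[
\lim_{n\to\infty}\frac{n\,\Risk_n^\Pi(x)}{(\log n)^2}=\frac{1}{\pi^2\eta^2\lambda}\,\sup_{G\in\G}\frac{g(x)}{1+p(G)},
\qquad
p(G)=\begin{cases}1,&\Pi=\pf,\\ 1-\rho,&\Pi=\po,\\ 0,&\Pi=\pin.\end{cases}
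\]
\end{theorem}

\begin{remark}
The number $p(G)$ is the largest asymptotic fraction of intervals that can start with an empty system. The limit for $\pin$ is twice the limit for $\pf$. The limit for $\po$ lies strictly between them. Indeed, $\rho<1-\delta$, and by equicontinuity $\rho$ is bounded away from zero when $g(x)$ is.
\end{remark}

\subsection{On the rates and the optimal procedures}\label{sec:proc}

We start with a heuristic explanation, which is not used in the proofs. For large $\xi$ an interval contains an arrival with probability about $\lambda/\xi$. The increment $Y_j$ is then the job size minus the work done. The work done is approximately Erlang$(k,\xi)$, where $k=1$ if the interval starts empty and $k=2$ if it starts busy. The information about $\gamma(s)$ in one probe is therefore proportional to $\xi^{-1}(1+s^2/\xi^2)^{-k}$, and
\[
\int_0^\infty\xi^{-1}(1+s^2/\xi^2)^{-k}\diff s=\frac{\pi}{2k},\qquad k=1,2,
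\]
whatever the rate. A policy can move information between frequencies, but it cannot increase the total. If it places information $n\,j(s)$ at frequency $s$, inversion up to frequency $H$ has variance of order $n^{-1}\int_1^Hs^{-2}j(s)^{-1}\diff s$. By the Cauchy--Schwarz inequality this is at least $(\log H)^2/(n\int j)$.

To treat all $\eta$ together, let
\[
m(s)=\int_0^s\min\{1,u^{-\eta}\}\diff u .
\]
This function is increasing and concave, so $m(s)/s$ is nonincreasing. As $s\to\infty$ it has order $s^{1-\eta}$, $\log s$ or $1$, for $\eta<1$, $\eta=1$ or $\eta>1$. For $q,z\geq1$,
\begin{equation}\label{eq:m}
m(q)\geq\max\{1,q^{1-\eta}\},\qquad m(qz)=m(q)+q^{1-\eta}(m(z)-1)\leq m(q)m(z).
\end{equation}
Define $\xi_*$, $H$ and $\Sigma$, all of which tend to infinity with $n$, by
\begin{equation}\label{eq:scales}
\frac{\xi_*}{n}=\Big(\frac{m(\xi_*)}{\xi_*^2}\Big)^{2\eta},\qquad m(H)H^{2\eta}=n,\qquad \Sigma=\int_1^H\sqrt{m(q)}\,\frac{\diff q}{q}.
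\end{equation}
Substituting the order of $m$ shows that $\xi_*/n$ has the order stated in Theorem~\ref{thm:const}, and $\Sigma^2/n$ the order stated in Theorem~\ref{thm:rate}.

Each procedure below produces an estimate $\widehat\tau_x$ of $\lambda(1-G(x))$, set to zero if its formula is undefined. The estimator $\widehat G$ is the projection of $1-\widehat\tau_x/\lambda$ onto $[0,1]$.

\paragraph{Constant rate.} Probe at rate $\xi_*$. Use \eqref{eq:ratio} with $w_j=\one\{V_{j-1}=0\}$, and let $\widehat\tau_x=\Lambda_x[\chi_h\widehat\zeta]$ with $h=\xi_*^2/m(\xi_*)$.

\paragraph{Varying rates.} Fix an integer $R\geq4$ and a threshold $v_0>0$, with $v_0=d$ in the class $\pin$. Fix smooth functions $\omega_1,\omega_2\geq0$, supported in an interval $[1/A,A]$, with $\int\omega_k(u)\diff u/u=1/k$. Finally fix a large $s_0\geq A$. Put $\mu(q)=\sqrt{m(q)}/\Sigma$. The rates are chosen as follows.
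\begin{enumerate}
\item If $R$ divides $j$, then $\xi_j=\xi_0:=16s_0$. Let $\widetilde\zeta$ be the estimator \eqref{eq:ratio} with weight one on these probes and zero on the others.
\item Otherwise $\xi_j$ is drawn afresh from the distribution $\mu(q)\diff q/q$ on $[1,H]$. The probe has \emph{type} $k_j=1$ if $W_j=0$, and type $k_j=2$ if $W_j\geq v_0$.
\item In the class $\pf$, rule 2 is applied only when $V_{j-1}=0$. If $R$ does not divide $j$ and $V_{j-1}>0$, then $\xi_j=\delta/V_{j-1}$ and the probe has no type.
\end{enumerate}
Let $\mathcal J$ be the set of probes that have a type. Membership of $j$ and its type are determined by $\F_{j-1}$. Put $w_j=0$ for $j\notin\mathcal J$, and
\[
w_j(s)=\frac{(1+is/\xi_j)^{k_j-1}\,\omega_{k_j}(s/\xi_j)}{\mu(\xi_j)}\quad(j\in\mathcal J),\qquad \widehat c=\frac1n\sum_{j\in\mathcal J}\frac1{k_j}.
\]
Let $\widehat\zeta(s)$ be given by \eqref{eq:ratio} if $|D(s)|>\widehat c/2$, and let it be zero otherwise. With $h=H/(2A)$ and $\bar\chi=\chi_h-\chi_{s_0}$, set
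\begin{equation}\label{eq:tau}
\widehat\tau_x=\Lambda_x\big[\chi_{s_0}\widetilde\zeta+\bar\chi\,\widehat\zeta\,\big].
\end{equation}

\subsection{Outline of proofs}\label{sec:outline}

Assumptions~\ref{ass:G} and~\ref{ass:stat} are in force from now on, and $n$ is large. Fix $0<a\leq\min\{x,1\}/8$. For the lower bounds we perturb $G$ near $x$ by bumps whose widths $t$ are mixed by a finite measure $\alpha$. This measure has compact support in $(0,a]$ and total mass $|\alpha|$. The amplitude of the perturbation is at most $\vartheta$. Call $(\alpha,\vartheta)$ \emph{$c_0$-small} if either
\begin{itemize}
\item $\vartheta\,\alpha(\diff t)\leq c_0t^{\eta-1}\diff t$, or
\item $\alpha$ is a unit mass at a point $t$, and $\vartheta\leq c_0t^\eta$.
\end{itemize}
The information in a probe of rate $\xi$ will be bounded by a multiple of
\[
\mathcal B(\xi)=\Big(\int\sqrt{\iota(1+\xi,t)}\,\alpha(\diff t)\Big)^2,\qquad
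\iota(q,t)=\frac{\min\{qt,(qt)^{-1}\}}{m(\min\{q,1/t\})}.
\]

\begin{proposition}\label{prop:low}
There are $c_0,c>0$ with the following property. If $(\alpha,\vartheta)$ is $c_0$-small and a policy uses only rates in a set $\Xi$, then for any $d\geq0$ every estimator satisfies
\[
\sup_{G\in\G}\E\big[(\widehat G-G(x))^2\big]\geq\frac{c\,|\alpha|^2}{n\sup_{\xi\in\Xi}\mathcal B(\xi)+\mathcal B(0)+\vartheta^{-2}}.
\]
\end{proposition}

\begin{proposition}\label{prop:sharp}
Let $\eta>1$ and $\Pi\in\{\po,\pf,\pin\}$. For every $G_0\in\G$ with density $g_0$,
\[
\liminf_{n\to\infty}\frac{n\,\Risk_n^\Pi(x)}{(\log n)^2}\geq\frac{g_0(x)}{\pi^2\eta^2\lambda(1+p(G_0))}.
\]
\end{proposition}

\begin{proposition}\label{prop:upconst}
The constant-rate procedure has MSE at most $C\xi_*/n$ on $\G$.
\end{proposition}

\begin{proposition}\label{prop:up}
In each of the classes $\po$, $\pf$ and $\pin$, the varying-rate procedure with suitable tuning constants has MSE at most $C\Sigma^2/n$ on $\G$. If $\eta>1$ and $\epsilon_0>0$, the tuning constants can be chosen so that, for all large $n$ and all $G\in\G$, the MSE is at most
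\[
\Big(\frac{g(x)}{\pi^2\eta^2\lambda(1+p(G))}+\epsilon_0\Big)\frac{(\log n)^2}{n}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
The upper bound is Proposition~\ref{prop:upconst}. For the lower bound, let $\xi$ be any constant rate.

If $\xi\geq\xi_*$, let $\alpha$ be the unit mass at $a$ and $\vartheta=c_0a^\eta$. Then $\mathcal B(\xi)\leq C/\xi_*$ and $\mathcal B(0)\leq1$.

If $\xi<\xi_*$, let $\alpha$ be the unit mass at $t=m(\xi_*)/\xi_*^2$ and $\vartheta=c_0t^\eta=c_0\sqrt{\xi_*/n}$. Since $t\xi_*\to0$ and $q/m(q)$ is nondecreasing, both $\mathcal B(\xi)$ and $\mathcal B(0)$ are at most $(1+\xi_*)t/m(\xi_*)\leq2/\xi_*$.

In both cases Proposition~\ref{prop:low} gives the lower bound $c\,\xi_*/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound is Proposition~\ref{prop:up}. For the lower bound take $\alpha(\diff t)=\sqrt{m(1/t)}\diff t/t$ on $[1/H,a]$ and $\vartheta=c_0/\sqrt n$. The pair is $c_0$-small, because $\sqrt{m(1/t)/n}\leq H^{-\eta}\leq t^\eta$ by \eqref{eq:scales}. Also $|\alpha|=\Sigma-O(1)$. Put $q=1+\xi$, split the integral defining $\mathcal B$ at $t=1/q$, and apply \eqref{eq:m} with $z=1/(qt)$. This gives
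\[
\sqrt{\mathcal B(\xi)}\leq\int_{1/q}^\infty(qt)^{-1/2}\frac{\diff t}{t}+\int_1^\infty\sqrt{\frac{m(z)}{z}}\,\frac{\diff z}{z}\leq C\qquad\text{for all }\xi\geq0 .
\]
Proposition~\ref{prop:low} with $\Xi=(0,\infty)$ gives the lower bound $c\,\Sigma^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take the supremum over $G_0$ in Proposition~\ref{prop:sharp}, and let $\epsilon_0\downarrow0$ in Proposition~\ref{prop:up}.
\end{proof}

\section{Proofs and auxiliary results}\label{sec:proofs}

Section~\ref{sec:prelim} describes one interval between probes. Section~\ref{sec:info} bounds the Fisher information in that interval, and Section~\ref{sec:var} bounds the variances that arise in the estimators. The propositions are proved in Section~\ref{sec:props}.

\subsection{Preliminaries}\label{sec:prelim}

Consider an interval of rate $\xi$ that starts at level $v$ and ends at level $V'=v+Y$. We drop the index $j$. Let $\psi$ be the positive root of $\psi-\lambda(1-\E[\e^{-\psi B}])=\xi$. By \cite{KBM} (see also \cite[Ch.~4]{DM}),
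\begin{equation}\label{eq:kbm}
(\xi+is-\zeta(s))\,\E[\e^{isV'}]=\xi\e^{isv}+is\,\P(V'=0),\qquad\P(V'=0)=\frac\xi\psi\e^{-\psi v}.
\end{equation}
The first identity says that $\E[Z(s)]=0$. Put $\ell(y)=0$ for $y<0$, and
\[
\ell(y)=\lambda\int_y^\infty\e^{-\psi(b-y)}G(\diff b)\quad(y\geq0),\qquad r=\int\ell=\frac{\lambda(1-\E[\e^{-\psi B}])}{\psi}=1-\frac\xi\psi .
\]
Then $r\leq\min\{\rho,\lambda/\psi\}$, and so $\xi\leq\psi\leq\xi/\delta$.

\begin{lemma}\label{lem:step}
(i) Let $I$ be exponential with rate $\psi$, let $\P(K=k)=(1-r)r^k$ for $k\geq0$, and let $L_1,L_2,\ldots$ have density $\ell/r$, all independent. Then $V'$ is distributed as $(v-I)^++L_1+\cdots+L_K$.

(ii) Let $\xi\geq1$. Then $\E|Y|\leq2/\xi$ and $\E[Y^2]\leq C/\xi$. On $(0,\infty)$ the distribution of $Y$ has a density $f$, and
\begin{equation}\label{eq:conc}
\sup_y\P(y\leq B\leq y+1/\xi)+\|\ell\|_\infty+\|f\|_\infty\leq C\,m(\xi)/\xi .
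\end{equation}
If $\eta>1$, then $\xi f(y)\leq\lambda g(y)+o(1)$ as $\xi\to\infty$, uniformly in $y$, $v$ and $G$.
\end{lemma}

\begin{proof}
(i) This is the Wiener--Hopf factorization, which can be checked directly. Integration gives
\[
1-\mathsf F\ell(s)=\frac{\xi+is-\zeta(s)}{\psi+is},\qquad\E[\e^{is(v-I)^+}]=\frac{\psi\e^{isv}+is\e^{-\psi v}}{\psi+is}.
\]
The random sum has CF $(1-r)/(1-\mathsf F\ell(s))$. The product of the two CFs agrees with \eqref{eq:kbm}.

(ii) The variable $|Y|$ is at most the length of the interval plus the work arriving in it. This gives the moment bounds. Esseen's inequality \cite{E} states that $\P(y\leq B\leq y+1/\xi)\leq C\xi^{-1}\int_0^\xi|\gamma(s)|\diff s$, and the right side is at most $Cm(\xi)/\xi$. Splitting $(y,\infty)$ into intervals of length $1/\xi$ and using $\psi\geq\xi$ gives the same bound for $\ell$.

In the representation (i), $Y\leq0$ when $K=0$. Given $K\geq1$, $Y$ is the sum of $L_1$ and an independent copy of $Y$. Thus $f(y)=\E[\ell(y-Y)]$, which proves \eqref{eq:conc}. If $\eta>1$, then $\ell(y)\leq(\lambda/\xi)\E[g(y+I)]$ for all real $y$. The last claim follows from boundedness and equicontinuity of the densities, since $\E[I]+\E|Y|\leq3/\xi$.
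\end{proof}

By the Pollaczek--Khinchine formula, the stationary workload $V$ is a geometric sum of the same form, with $\lambda(1-G)$ in place of $\ell$ and $\rho$ in place of $r$. In particular
\begin{equation}\label{eq:stat}
\P(V=0)=1-\rho,\qquad\P(0<V<v)\leq\lambda v,\qquad\E[V]\leq C .
\end{equation}
In the classes $\pc$ and $\po$ the probe times are independent of the queue, so every $V_j$ is distributed as $V$.

\subsection{The information in one probe}\label{sec:info}

Let $\phi$ be the convolution square of an even smooth function that is positive on $(-\frac12,\frac12)$ and zero elsewhere, normalized by $\phi(0)=1$. Then $0\leq\phi\leq1$, and $\phi$ is positive exactly on $(-1,1)$. Moreover $\mathsf F\phi\geq0$ and $\int_0^\infty\mathsf F\phi=\pi$. Put
\[
\phi_t(y)=\phi\Big(\frac{y-x}{t}\Big),\qquad\Psi=\int\phi_t\,\alpha(\diff t),\qquad G_\theta=G_0+\theta\Psi\quad(|\theta|\leq\vartheta).
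\]
Note that $G_\theta(x)=G_0(x)+\theta|\alpha|$. We shall work with distributions that satisfy, for some $c_1>0$,
\begin{equation}\label{eq:dom}
G(\diff y)\geq c_1\,m(1/|y-x|)\diff y\quad\text{on }[x-2a,x+2a].
\end{equation}

\begin{lemma}\label{lem:family}
Some member of $\G$ satisfies \eqref{eq:dom}. If $G_0$ is any such member and $c_0$ is small enough, then for every $c_0$-small pair all $G_\theta$ belong to $\G$ and satisfy \eqref{eq:dom} with constant $c_1/2$. Moreover $|\theta\Psi'(y)|\leq Cc_0\,m(1/|y-x|)$.
\end{lemma}

\begin{proof}
Write $u=|y-x|$. The function $y\mapsto\int_0^{4a}\phi_t(y)t^{\eta-2}\diff t$ is integrable and supported in $[x/2,3x/2]$. Its Fourier transform has modulus $\int_0^{4a}\mathsf F\phi(st)t^{\eta-1}\diff t\leq Cs^{-\eta}$. For $u\leq2a$ its value is at least $c\int_{3u/2}^{4a}t^{\eta-2}\diff t\geq c\,m(1/u)$. Normalize it to a density and mix it, with a small weight, into any member of $\G$. The inequalities defining $\G$ are strict, so the first claim follows.

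Now let the pair be $c_0$-small. For $s>0$ we have $|\mathsf F\phi_t'(s)|=st\,\mathsf F\phi(st)$, and hence
\[
s^\eta|\theta\,\mathsf F\Psi'(s)|\leq c_0\max\Big\{\int_0^\infty z^\eta\,\mathsf F\phi(z)\diff z,\ \sup_{z>0}z^{1+\eta}\,\mathsf F\phi(z)\Big\}.
\]
Also $\|\theta\Psi\|_\infty\leq Cc_0$, so the first and third moments change by at most $Cc_0$. Finally $|\phi_t'(y)|\leq Ct^{-1}\one\{u\leq t\}$. Both $\int_u^at^{\eta-2}\diff t$ and $t^{\eta-1}\one\{u\leq t\}$ are at most $m(1/u)$, which gives the bound on $\theta\Psi'$. For small $c_0$, therefore, $G_\theta$ is a CDF with the stated properties.
\end{proof}

We now enlarge the experiment. By Lemma~\ref{lem:step}, the data keep their distribution if at step $j$ we draw $O=(I,K,L_1,\ldots,L_K)$ for the rate $\xi_j$ and set $V_j=(W_j-I)^++\sum_{l\leq K} L_l$. We reveal $O$ to the estimator. Its density is
\[
\xi\e^{-\psi I}\prod_{l=1}^K\ell(L_l),
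\]
which does not involve the starting level. We also reveal the summands of $V_0$ and the randomization of the policy.

These densities are continuously differentiable in $\theta$, and by \eqref{eq:dom} their supports do not depend on $\theta$. A dot denotes the derivative in $\theta$, and $\|u\|_\ell^2=\int_{\{\ell>0\}}u^2/\ell$. The score of $O$ is
\[
\mathcal S=-\dot\psi I+\sum_{l=1}^K(\dot\ell/\ell)(L_l).
\]
Since $\int\dot\ell=\dot r=(1-r)\dot\psi/\psi$, the formulas for the mean and variance of a random sum give
\begin{equation}\label{eq:fisher}
\E[\mathcal S]=0,\qquad\E[\mathcal S^2]=2(\dot\psi/\psi)^2+\|\dot\ell\|_\ell^2/(1-r).
\end{equation}

\begin{lemma}\label{lem:info}
For a family as in Lemma~\ref{lem:family}, $\E[\mathcal S^2]\leq C\mathcal B(\xi)$ for all $\xi>0$ and $|\theta|\leq\vartheta$. The information in the summands of $V_0$ is at most $C\mathcal B(0)$. Here $C$ may depend on $a$ and $c_1$.
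\end{lemma}

\begin{proof}
Differentiating the equation for $\psi$ and integrating by parts gives
\[
\dot\psi\,(1-\lambda\E[B\e^{-\psi B}])=-\lambda\psi\int\e^{-\psi b}\Psi(b)\diff b .
\]
Next, $\dot\ell=\lambda Q-\dot\psi\,\ell_1$ on $[0,\infty)$, where
\[
Q(y)=\int_y^\infty\e^{-\psi(b-y)}\Psi'(b)\diff b\quad(y\in\mathbb R),\qquad
\ell_1(y)=\lambda\int_y^\infty(b-y)\e^{-\psi(b-y)}G_\theta(\diff b).
\]
By the Cauchy--Schwarz inequality and $z^2\e^{-z}\leq1$, we have $\ell_1^2/\ell\leq\lambda\psi^{-2}(1-G_\theta)$. Thus $\|\ell_1\|_\ell\leq1/\psi$, and
\begin{equation}\label{eq:psidot}
\|\dot\ell-\lambda Q\|_\ell\leq|\dot\psi|/\psi\leq(\lambda/\delta)\,\e^{-\psi x/2}\|\Psi\|_1 .
\end{equation}

Suppose $\Psi$ vanishes to the left of a point $y_0\in(0,x)$. For $0\leq y\leq y_0$ we have $Q(y)=\e^{-\psi(y_0-y)}Q(y_0)$ and $\ell(y)\geq\e^{-\psi(y_0-y)}\ell(y_0)$. Together with an integration by parts, this gives
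\begin{equation}\label{eq:left}
\int_0^{y_0}\frac{Q^2}{\ell}\leq\frac{Q(y_0)^2}{\psi\,\ell(y_0)},\qquad Q(y_0)=\psi\int_{y_0}^\infty\e^{-\psi(b-y_0)}\Psi(b)\diff b .
\end{equation}

Let $Q_t$ be the function $Q$ with $\phi_t$ in place of $\Psi$, keeping the same $\psi$ and $\ell$. Then $|Q_t|\leq C\min\{1,(\psi t)^{-1}\}$, and $Q_t$ vanishes to the right of $x+t$. Apply \eqref{eq:left} to $Q_t$ with $y_0=x-t$. It gives $|Q_t(y_0)|\leq2\psi t$, and hence
\[
\|Q_t\|_\ell^2\leq\frac{Ct\min\{1,(\psi t)^{-2}\}}{\inf_{|y-x|\leq t}\ell(y)}.
\]
Put $q=\max\{\psi,1/a\}$. As $t\leq a$, the numerator is unchanged when $\psi$ is replaced by $q$. For $|y-x|\leq t$, restrict the integral defining $\ell(y)$ to $[y,y+1/q]$ and use \eqref{eq:dom}. This yields
\[
\ell(y)\geq\frac cq\,m\Big(\frac1{t+1/q}\Big)\geq\frac{c}{2q}\,m(\min\{q,1/t\}).
\]
Therefore $\|Q_t\|_\ell^2\leq C\iota(q,t)$. Since $m(s)\leq s$, we have $\iota(q,t)\geq\min\{t,1/q\}$, so also $\e^{-\psi x}\|\phi_t\|_1^2\leq C\iota(q,t)$. The ratio $q/(1+\xi)$ is bounded above and below, so $\iota(q,t)\leq C\iota(1+\xi,t)$. The first claim now follows from \eqref{eq:fisher}, \eqref{eq:psidot} and Minkowski's inequality.

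The same random-sum computation shows that the score of the summands of $V_0$ has mean zero and variance
\[
\frac{\dot\rho^2}{(1-\rho)^2}+\frac\lambda{1-\rho}\int\frac{\Psi^2}{1-G_\theta},\qquad\dot\rho=-\lambda\int\Psi .
\]
By \eqref{eq:dom}, $1-G_\theta\geq c$ on the support of $\Psi$. The variance is thus at most $C\|\Psi\|_2^2$. This is at most $C\mathcal B(0)$, because $\|\phi_t\|_2^2\leq2t=2\iota(1,t)$.
\end{proof}

The next lemma is the rigorous form of the conservation of information described in Section~\ref{sec:proc}. Let $\eta>1$. Fix $G_0\in\G$ with $g_0(x)>0$, and fix $0<\beta<1/(2\eta)$. Since $m$ is bounded, $G_0$ satisfies \eqref{eq:dom} once $a$ is small enough. Take
\begin{equation}\label{eq:sharpfam}
\varepsilon=1/\log n,\qquad\alpha(\diff t)=\diff t/t\ \text{ on }[n^{-\beta},\varepsilon^4],\qquad\vartheta=n^{-1/2}\log n .
\end{equation}
This pair is $c_0$-small with $c_0=\vartheta n^{\beta\eta}\to0$. By Lemma~\ref{lem:family}, $G_\theta\in\G$ for large $n$, and the densities $g_\theta$ converge uniformly to $g_0$.

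On the event $\mathcal E=\{K=1,\ I<\varepsilon\}$, let $O'$ record only this event and the value of $L_1-I$. Off $\mathcal E$, let $O'=O$. If $v\geq\varepsilon$, then $V'$ is a function of $v$ and $O'$.

\begin{lemma}\label{lem:sharp}
For the family \eqref{eq:sharpfam}, uniformly in $\xi>0$ and $|\theta|\leq\vartheta$, the Fisher informations of $O$ and $O'$ are at most
\[
\frac{\lambda\pi^2}{2g_0(x)}+o(1)\qquad\text{and}\qquad\frac{\lambda\pi^2}{4g_0(x)}+o(1),
\]
respectively.
\end{lemma}

\begin{proof}
The score of $O'$ is $\E[\mathcal S\mid O']$, as one sees by differentiating the density $\xi\int_0^\varepsilon\e^{-\psi u}\ell(z+u)\diff u$ of $L_1-I$ on $\mathcal E$. If $\psi\leq\varepsilon^{-2}$, Lemma~\ref{lem:info} gives $\E[\mathcal S^2]\leq C(1+\xi)\varepsilon^4=o(1)$, and both claims hold. Assume from now on that $\psi>\varepsilon^{-2}$. Then $r=o(1)$ and $\psi\varepsilon\to\infty$. Since $\ell(y)=(\lambda/\psi)\E[g_\theta(y+I)]$ for $y\geq0$,
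\begin{equation}\label{eq:flat}
\ell(y)=(1+o(1))\,\lambda g_0(x)/\psi\quad\text{uniformly for }|y-x|\leq2\varepsilon .
\end{equation}

Let $y_0=x-\varepsilon$ and $\bar Q=Q\one_{[y_0,\infty)}$. The function $\bar Q$ is supported in $[x-\varepsilon,x+\varepsilon]$. We have $\|\Psi\|_1\leq2\varepsilon^4$, so \eqref{eq:left} gives $|Q(y_0)|\leq2\varepsilon^4\psi\e^{-\psi\varepsilon/2}=o(1)$. By \eqref{eq:psidot}, \eqref{eq:left} and \eqref{eq:flat},
\begin{equation}\label{eq:approx}
\dot\psi/\psi=o(1),\qquad\|\dot\ell-\lambda\bar Q\|_\ell=o(1),\qquad\psi\|Q-\bar Q\|_2^2=Q(y_0)^2/2=o(1).
\end{equation}

The key property of $\Psi$ is the bound
\[
|\mathsf F\Psi'(s)|=\int_{n^{-\beta}}^{\varepsilon^4}|s|\,\mathsf F\phi(st)\diff t\leq\pi\qquad\text{for all }s .
\]
As $|\mathsf FQ(s)|^2=|\mathsf F\Psi'(s)|^2/(\psi^2+s^2)$, Plancherel's identity gives $\psi\|Q\|_2^2\leq\pi^2/2$. With \eqref{eq:fisher}, \eqref{eq:flat} and \eqref{eq:approx} we obtain
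\[
\E[\mathcal S^2]=\|\dot\ell\|_\ell^2+o(1)=\lambda^2\|\bar Q\|_\ell^2+o(1)\leq\frac{\lambda\pi^2}{2g_0(x)}+o(1).
\]

For $O'$, note that $\|\dot\psi I\|_2=o(1)$, so
\[
\E[\mathcal S^2\one_{\mathcal E}]=(1-r)(1-\e^{-\psi\varepsilon})\|\dot\ell\|_\ell^2+o(1)=\E[\mathcal S^2]+o(1).
\]
By \eqref{eq:approx}, $\mathcal S$ therefore differs from $\mathcal S_1=\lambda(\bar Q/\ell)(L_1)\one_{\mathcal E}$ by $o(1)$ in $L^2$. For $b\in(0,\infty]$, let $\mathcal K_bu(z)=\int_0^b\psi\e^{-\psi y}u(z+y)\diff y$. Then
\[
\E\big[\E[\mathcal S_1\mid O']^2\big]=(1-r)\lambda^2\int\frac{(\mathcal K_\varepsilon\bar Q)^2}{\mathcal K_\varepsilon\ell}
=(1+o(1))\frac{\lambda\psi}{g_0(x)}\|\mathcal K_\varepsilon\bar Q\|_2^2 .
\]
Here we used that the numerator vanishes outside $[x-2\varepsilon,x+\varepsilon]$, where \eqref{eq:flat} controls the denominator. On $L^2$, the operator $\mathcal K_\varepsilon$ has norm at most one, and $\mathcal K_\infty-\mathcal K_\varepsilon$ has norm at most $\e^{-\psi\varepsilon}$. Hence, by \eqref{eq:approx},
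\[
\psi\|\mathcal K_\varepsilon\bar Q\|_2^2=\psi\|\mathcal K_\infty Q\|_2^2+o(1)\leq\frac\pi2\int_{\mathbb R}\frac{\psi^3\diff s}{(\psi^2+s^2)^2}+o(1)=\frac{\pi^2}4+o(1).\qedhere
\]
\end{proof}

\subsection{Variance of the estimating terms}\label{sec:var}

We invert each $Z_j$ before taking its second moment, which keeps the cancellation between frequencies. For a weight $w$, let $F(y)$ be $\Lambda_x$ applied to $s\mapsto w(s)\e^{isy}$. For the weights used below, linearity and Fubini's theorem give
\begin{equation}\label{eq:space}
\Lambda_x[wZ]=\xi\big(F(Y)-F(0)\big)+F'(Y)\one\{V'>0\}-\lambda\int\big(F(Y+b)-F(Y)\big)G(\diff b).
\end{equation}

\begin{lemma}\label{lem:var}
Let $\mathcal W$ be a family of smooth complex functions supported in $[1/A,A]$, uniformly bounded together with their first two derivatives. For $w\in\mathcal W$, $\xi\geq1$ and $v\geq0$,
\[
\E\big[\Lambda_x[w(\cdot/\xi)Z]^2\big]\leq C\,m(\xi).
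\]
If $\eta>1$, then as $\xi\to\infty$, uniformly in $w$, $v$ and $G$,
\[
\E\big[\Lambda_x[w(\cdot/\xi)Z]^2\big]\leq\frac{\lambda g(x)}{\pi}\int_0^\infty\frac{1+u^2}{u^2}|w(u)|^2\diff u+o(1).
\]
Both bounds also hold at $x=0$, provided that $v=0$ and $w$ is real.
\end{lemma}

\begin{proof}
Here $F(y)=\Phi(\xi(y-x))$, where $\Phi(z)=\pi^{-1}\int u^{-1}\Im\{w(u)\e^{iuz}\}\diff u$. Two integrations by parts give $|\Phi(z)|+|\Phi'(z)|\leq C/(1+z^2)$.

For $y\leq0$ it follows that $\xi F(y)$ and $F'(y)$ are $O(1/\xi)$. By \eqref{eq:conc}, $\int F(Y+b)G(\diff b)=O(m(\xi)/\xi)$ and $\E[F(Y)^2]=O(m(\xi)/\xi^2)$. Also $Y>0$ implies $V'>0$. So, up to an error of $L^2$ norm $O(m(\xi)/\xi)$, the right side of \eqref{eq:space} equals
\[
\xi\,\Theta(\xi(Y-x))\one\{Y>0\},\qquad\Theta=\Phi+\Phi' .
\]
This variable has second moment $\int_{-\xi x}^\infty\Theta(z)^2\,\xi f(x+z/\xi)\diff z$. By Plancherel's identity, $\|\Theta\|_2^2=\pi^{-1}\int(1+u^2)u^{-2}|w(u)|^2\diff u$. Both bounds now follow from Lemma~\ref{lem:step}(ii).

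The condition $x>0$ was used only for the term $F(0)$ and on the event $\{Y\leq0\}$. If $x=v=0$ and $w$ is real, then $F(0)=0$ and $\{Y\leq0\}=\{Y=V'=0\}$, so the terms in question vanish.
\end{proof}

\begin{lemma}\label{lem:count}
(i) Consider a policy in $\po$ in which every $R$th rate equals $\xi_0\geq1$, where now $R\geq1$. For any measurable $u:[0,\infty)\to[0,1]$ and any deterministic set $J\subset\{1,\ldots,n\}$,
\[
\Var\Big[\frac1n\sum_{j\in J}u(V_{j-1})\Big]\leq\frac{CR\xi_0}{n},
\]
where $C$ does not depend on $R$ or $\xi_0$.

(ii) Let $\epsilon>0$. If $R$ is large enough and, in the class $\po$, $v_0$ is small enough, then for each fixed $s_0$ the varying-rate procedure satisfies
\[
\P\big(|\widehat c-(1+p(G))/2|>\epsilon\big)\leq C/n .
\]
\end{lemma}

\begin{proof}
(i) Let $V(t)$ be the workload at time $t$. Run a second copy with the same input and an independent stationary initial value. This copy is independent of $V(0)$. The two copies agree from the time $\sigma$ at which the larger one first empties, and $\E[\sigma]\leq2\E[V]/(1-\rho)\leq C$. Hence $|\Cov(u(V(0)),u(V(t)))|\leq\P(\sigma>t)$.

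The probe times are independent of the queue, and $T_{j+l}-T_j$ is at least a sum of $\lfloor l/R\rfloor$ independent exponential variables with rate $\xi_0$. Therefore
\[
\sum_{l\geq0}|\Cov(u(V_j),u(V_{j+l}))|\leq R(1+\xi_0\E[\sigma]),
\]
which proves (i).

(ii) In the class $\pin$, $\widehat c=(n-\lfloor n/R\rfloor)/(2n)$. In the class $\po$, apply (i) to $u(v)=\one\{v=0\}+\frac12\one\{v\geq v_0\}$. By \eqref{eq:stat}, $\E[\widehat c]$ is within $1/R+\lambda v_0$ of $1-\rho/2$, and Chebyshev's inequality applies.

In the class $\pf$, let $b_j=\one\{V_j>0\}$. By \eqref{eq:kbm} and $\psi\leq\xi/\delta$, a probe sent under rule 3 finds the system empty with probability at least $\delta/\e$. A probe sent under rule 2 finds it busy with probability at most $\lambda\int_1^H\mu(q)q^{-2}\diff q\leq C/\Sigma$. Thus
\[
\E[b_j\mid\F_{j-1}]\leq(1-\delta/\e)\,b_{j-1}+C/\Sigma+\one\{R\text{ divides }j\}.
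\]
Averaging over $j$ gives
\[
\frac{\delta}{\e}\cdot\frac1n\sum_{j=1}^nb_{j-1}\leq\frac1R+\frac C\Sigma+\frac1n+\frac1n\sum_{j=1}^n\big(b_j-\E[b_j\mid\F_{j-1}]\big).
\]
The last term has mean zero and variance at most $1/n$. For large $n$, with probability at least $1-R^2/n$, we therefore have $1\geq\widehat c\geq1-1/R-3\e/(\delta R)$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:low}--\ref{prop:up}}\label{sec:props}

We use the van Trees inequality \cite{GL} with the prior density $\vartheta^{-1}\cos^2(\pi\theta/(2\vartheta))$ on $[-\vartheta,\vartheta]$. Suppose the likelihood is absolutely continuous in $\theta$, the score has mean zero, and the Fisher information is at most $\mathcal I$ for $|\theta|\leq\vartheta$. Then every estimator satisfies
\begin{equation}\label{eq:vt}
\sup_{|\theta|\leq\vartheta}\E_\theta\big[(\widehat G-G_\theta(x))^2\big]\geq\frac{|\alpha|^2}{\mathcal I+\pi^2/\vartheta^2}.
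\end{equation}
In the enlarged experiment the likelihood is a product of conditional densities, and the policy contributes no factor that depends on $\theta$. The conditional scores are martingale differences. So for every policy the total information is the sum of the expected informations of the steps.

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Take $G_0$ and $c_0$ from Lemma~\ref{lem:family}. By Lemma~\ref{lem:info} we may use $\mathcal I=C(n\sup_{\xi\in\Xi}\mathcal B(\xi)+\mathcal B(0))$ in \eqref{eq:vt}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We may assume $g_0(x)>0$. Use the family \eqref{eq:sharpfam}. At step $j$ reveal $O$ if $W_j<\varepsilon$, and only $O'$ otherwise. The data are still a function of what is revealed. By Lemmas~\ref{lem:info} and~\ref{lem:sharp}, the total information is at most
\[
\frac{\lambda\pi^2}{4g_0(x)}\sum_{j=1}^n\big(1+\P_\theta(W_j<\varepsilon)\big)+o(n).
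\]
We have $\P_\theta(W_j<\varepsilon)\leq p(G_0)+o(1)$, uniformly in $j$, $\theta$ and the policy. This is trivial for $\pf$, follows from $W_j\geq d$ for $\pin$, and follows from \eqref{eq:stat} for $\po$. Since $|\alpha|\sim\beta\log n$ and $\vartheta^{-2}=o(n)$, inequality \eqref{eq:vt} gives
\[
\liminf_{n\to\infty}\frac{n\,\Risk_n^\Pi(x)}{(\log n)^2}\geq\frac{4\beta^2g_0(x)}{\lambda\pi^2(1+p(G_0))}.
\]
Let $\beta\uparrow1/(2\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upconst}]
Write $\xi=\xi_*$. Let $\widehat p=n^{-1}\sum_jw_j$ and $\widehat r=n^{-1}\sum_jw_j\one\{V_j>0\}$. Lemma~\ref{lem:count}(i) with $R=1$ gives $\P(\widehat p<\delta/2)\leq C\xi/n$. An interval that starts empty ends busy with probability $r\leq\lambda/\xi$. So $\widehat r$ is at most $\lambda/\xi$ plus a martingale average of variance at most $\lambda/(n\xi)$, and $\P(\widehat r>2\lambda/\xi)\leq C\xi/n$. As the loss is at most one, these two events contribute at most $C\xi/n$ to the MSE.

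Outside them, $|D(s)-\widehat p|\leq4\lambda/\xi$ for all $s$, and so
\[
|\widehat\zeta(s)-\zeta(s)-N(s)/\widehat p|\leq C|N(s)|/\xi .
\]
For $v=0$ we have $|Z(s)|\leq\xi\min\{2,sY\}+s\one\{Y>0\}+\min\{2\lambda,s\}$. Since $\P(Y>0)$ and $\E[Y^2]$ are $O(1/\xi)$,
\[
\|N(s)\|_2\leq Cn^{-1/2}\big(\sqrt\xi\min\{1,s\}+s/\sqrt\xi\big).
\]
After inversion, the remainder therefore has $L^2$ norm at most
\[
\frac{C}{\xi\sqrt n}\big(\sqrt\xi\log h+h/\sqrt\xi\big)\leq C\sqrt{\xi/n},
\]
because $h\leq\xi^2$.

For the linear term, apply \eqref{eq:space} with $w=\chi_h$. Then $F(y)=\Phi_0(h(y-x))$ is bounded and $\|F'\|_2^2\leq Ch$. By \eqref{eq:conc}, for $v=0$,
\[
\E\big[\Lambda_x[\chi_hZ]^2\big]\leq C\big(\xi+h\,m(\xi)/\xi\big)\leq C\xi .
\]
Thus $\E[\Lambda_x[\chi_hN]^2]\leq C\xi/n$. The squared bias in \eqref{eq:bias} is $O(h^{-2\eta})=O(\xi/n)$ by \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
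Let $\epsilon\leq\frac14$ and $c_*=(1+p(G))/2$, and choose $R$ and $v_0$ by Lemma~\ref{lem:count}(ii). Let $\Omega$ be the event on which $|\widehat c-c_*|\leq\epsilon$ and the average of $|Y_j|$ over the multiples of $R$ is at most $4/\xi_0$. By Lemmas~\ref{lem:step}(ii) and~\ref{lem:count}(ii) and Chebyshev's inequality for martingales, $\P(\Omega^c)=O(1/n)=o(\Sigma^2/n)$. It remains to bound the error on $\Omega$, where $\widehat c\geq\delta/2$.

\emph{Step 1: bias and low frequencies.} By \eqref{eq:bias} and \eqref{eq:scales}, the bias is $O(\sqrt{m(H)/n})$. This is $O(\Sigma/\sqrt n)$, as one sees by restricting the integral $\Sigma$ to $[H/2,H]$. It is $o(\Sigma/\sqrt n)$ if $\eta>1$.

For $s\leq2s_0$, on $\Omega$, the average of $\e^{isY_j}$ over the multiples of $R$ is within $\frac12$ of one. For these probes $|Z_j(s)|\leq s(\xi_0|Y_j|+2)$. Hence $\|(\widetilde\zeta(s)-\zeta(s))\one_\Omega\|_2\leq Cs/\sqrt n$, and the low frequencies contribute $O(n^{-1/2})$ to the $L^2$ error of \eqref{eq:tau}.

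\emph{Step 2: the denominator.} From now on let $s\in[s_0,H/A]$. This interval contains the support of $\bar\chi$, and $[s/A,As]\subset[1,H]$. Consider a rate $\xi$ with $u=s/\xi\in[1/A,A]$. By \eqref{eq:m} and \eqref{eq:conc}, both $\gamma(s)$ and $\xi+\lambda-\psi=\ell(0)$ are $O(m(s)/s)$. Also $|\xi+is-\zeta(s)|\geq\xi$. Formula \eqref{eq:kbm} gives
\[
\E[\e^{isY}]=\frac\xi\psi\cdot\frac{\psi+is}{\xi+is-\zeta(s)}\quad(v=0),\qquad
\E[\e^{isY}]=\frac{\xi\,(1+O(\e^{-\xi v_0}))}{\xi+is-\zeta(s)}\quad(v\geq v_0).
\]
For a probe of type $k$ we conclude that
\[
(1+iu)^{k-1}\E[\e^{isY}]=1-\frac{\lambda u(1+iu)^{1-k}}{s}+O\Big(\frac{m(s)}{s^2}\Big).
\]
Averaging over the random rate amounts to integrating this against $\omega_k(u)\diff u/u$. Hence $D=\bar D+\Delta$, where $\Delta(s)$ is an average of martingale differences and
\[
\bar D(s)=\widehat c-\frac{\widehat b}{s}+O\Big(\frac{m(s)}{s^2}\Big),\qquad
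\widehat b=\frac\lambda n\sum_{j\in\mathcal J}\int\omega_{k_j}(u)(1+iu)^{1-k_j}\diff u .
\]
The variable $\widehat b$ is bounded and does not depend on $s$. The constants here do not depend on $s_0$, and we choose $s_0$ so large that $|\bar D(s)-\widehat c|\leq\delta/8$.

Rosenthal's inequality for martingale differences $d_j$ \cite[Thm.~2.12]{HH} states that
\[
\E\Big|\sum_jd_j\Big|^4\leq C\,\E\Big[\Big(\sum_j\E[|d_j|^2\mid\F_{j-1}]\Big)^2\Big]+C\sum_j\E|d_j|^4 .
\]
We have $|w_j(s)|\leq C/\mu(s)$ and $\P(w_j(s)\neq0\mid\F_{j-1})\leq C\mu(s)$. When $w_j(s)\neq0$ we have $|Z_j(s)|\leq Cs$. As $n\mu(s)\geq n/\Sigma\geq1$, it follows that
\begin{equation}\label{eq:four}
\|\Delta(s)\|_4\leq C(n\mu(s))^{-1/2},\qquad\|N(s)\|_4\leq Cs\,(n\mu(s))^{-1/2}.
\end{equation}

\emph{Step 3: linearization.} Work on $\Omega$. If $|D|>\widehat c/2$, then $\widehat\zeta-\zeta=N/\bar D+O(|N\Delta|)$. Otherwise $|\Delta|\geq\delta/8$, and $|\widehat\zeta-\zeta-N/\bar D|\leq C(1+|N|)\leq C(|\Delta|^2+|N\Delta|)$. Expanding $1/\bar D$, we find in both cases that
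\begin{equation}\label{eq:lin}
\widehat\zeta-\zeta=\frac{N}{\widehat c}+\frac{\widehat b}{\widehat c^{\,2}}\,\frac Ns+O\Big(|N\Delta|+|\Delta|^2+|N|\frac{m(s)}{s^2}\Big).
\end{equation}
By \eqref{eq:four} and Minkowski's inequality, the last term contributes to the $L^2$ error at most
\[
C\int_1^H\Big(\frac1{n\mu(s)}+\frac{m(s)}{s^2\sqrt{n\mu(s)}}\Big)\diff s
\leq C\frac{\Sigma}{\sqrt n}\Big(\frac{H^{1-\eta}}{m(H)}+\frac1{\sqrt\Sigma}\Big).
\]
Here we used $m(s)\geq m(H)s/H$, $\mu\geq1/\Sigma$, $\int_1^\infty m(s)s^{-2}\diff s<\infty$ and \eqref{eq:scales}. By \eqref{eq:m} the bound is $O(\Sigma/\sqrt n)$, and it is $o(\Sigma/\sqrt n)$ if $\eta>1$.

The functions $u\mapsto\bar\chi(qu)(1+iu)^{k-1}\omega_k(u)$, over all $q$, $k$ and $n$, satisfy the hypothesis of Lemma~\ref{lem:var}, because $s^l\bar\chi^{(l)}(s)$ is uniformly bounded for each $l$. So do their products with $1/u$ and $i/u$. Since $1/s=1/(qu)$, orthogonality of martingale differences shows that $\Lambda_x[\bar\chi N/s]$ and $\Lambda_x[i\bar\chi N/s]$ have second moments at most
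\[
\frac Cn\int_1^H\frac{m(q)}{q^2\mu(q)}\,\frac{\diff q}q\leq\frac{C\Sigma}n .
\]
Splitting $\widehat b$ into real and imaginary parts, we see that the second term of \eqref{eq:lin} contributes $o(\Sigma/\sqrt n)$.

\emph{Step 4: the main term.} In the same way,
\[
\E\big[\Lambda_x[\bar\chi N]^2\big]\leq\frac Cn\int_1^H\frac{m(q)}{\mu(q)}\,\frac{\diff q}q=\frac{C\Sigma^2}n .
\]
This proves the first claim.

Now let $\eta>1$. Then $m(q)$ has a finite limit, so $\int_1^H\mu(q)^{-1}\diff q/q\sim(\log H)^2\asymp\Sigma^2$. Any bounded range of $q$ contributes only $O(\log H)$ to this integral. Put
\[
\kappa=\max_{k=1,2}\ \frac k\pi\int_0^\infty\frac{(1+u^2)^k\,\omega_k(u)^2}{u^2}\diff u .
\]
Since $0\leq\bar\chi\leq1$, the second bound of Lemma~\ref{lem:var} gives, uniformly on $\G$,
\begin{equation}\label{eq:main}
\E\big[\Lambda_x[\bar\chi N]^2\big]\leq\big(\lambda g(x)\,\kappa\,\E[\widehat c]+o(1)\big)\frac{(\log H)^2}n .
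\end{equation}
We have $\E[\widehat c]\leq c_*+\epsilon+o(1)$, and $\widehat c\geq c_*-\epsilon$ on $\Omega$. Also $\log H\sim(\log n)/(2\eta)$. The MSE of $\widehat G$ is therefore at most
\[
\Big(\frac{\kappa\,g(x)\,(c_*+\epsilon)}{4\eta^2\lambda\,(c_*-\epsilon)^2}+o(1)\Big)\frac{(\log n)^2}n .
\]
The functions $\omega_k(u)=\frac2\pi u(1+u^2)^{-k}$ satisfy $\int\omega_k(u)\diff u/u=1/k$ and give $\kappa=2/\pi^2$. Truncating them smoothly and renormalizing yields admissible functions with $\kappa$ arbitrarily close to $2/\pi^2$. As $g(x)$ is bounded on $\G$ and $c_*\geq\frac12$, a small enough $\epsilon$ gives the second claim.
\end{proof}

\section{Unknown arrival rate}\label{sec:lambda}

Suppose it is only known that $\lambda\in[\lambda_-,\lambda_+]\subset(0,\infty)$. The policies and the statistics $\widehat\tau_x$ do not involve $\lambda$, apart from the choice of $s_0$, which can be made using $\lambda_+$. By \eqref{eq:bias}, the same inversion at the point zero estimates $\lambda/2$.

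Let $d=0$. For the constant-rate procedure, put $\widehat\tau_0=\Lambda_0[\chi_h\widehat\zeta]$. For the varying-rate procedure, define $\widehat\tau_0$ by \eqref{eq:tau} at $x=0$, with $\mathcal J$ restricted to the probes of type 1. Let $\widehat\lambda$ be the projection of $2\widehat\tau_0$ onto $[\lambda_-,\lambda_+]$. Project $\widehat\tau_x$ onto $[0,\lambda_+]$, and set $\widehat G=1-\widehat\tau_x/\widehat\lambda$.

\begin{theorem}\label{thm:lambda}
Let Assumptions~\ref{ass:G} and~\ref{ass:stat} hold, let $\lambda\in[\lambda_-,\lambda_+]$, and let $x>0$. In the classes $\pc$, $\po$ and $\pf$, this estimator satisfies the bounds of Propositions~\ref{prop:upconst} and~\ref{prop:up}. Hence, for these classes, the orders and constants in Theorems~\ref{thm:const}--\ref{thm:exact} do not require the value of $\lambda$.
\end{theorem}

\begin{proof}
We have
\[
|\widehat G-G(x)|\leq\frac{|\widehat\tau_x-\lambda(1-G(x))|}\lambda+\frac{\lambda_+}{\lambda_-^2}\,|\widehat\lambda-\lambda| .
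\]
The first term was bounded in the proofs of the two propositions, so it remains to bound the error of $\widehat\lambda$.

The proof of Proposition~\ref{prop:upconst} applies unchanged at $x=0$. It gives $\E[(\widehat\lambda-\lambda)^2]\leq C\xi_*/n$.

For varying rates, $\widehat c$ is now the fraction of probes of type 1. By Lemma~\ref{lem:count} and $R\geq4$, it is at least $\delta/2$ with probability $1-O(1/n)$. Use this condition in place of $|\widehat c-c_*|\leq\epsilon$ in the definition of $\Omega$. All retained intervals start empty, and the weights and $\widehat b$ are real. The last statement of Lemma~\ref{lem:var} therefore lets us repeat the proof of Proposition~\ref{prop:up} at $x=0$, up to and including \eqref{eq:main}. This gives $\E[(\widehat\lambda-\lambda)^2]\leq C\Sigma^2/n$.

If $\eta>1$, then $g$ is continuous on $\mathbb R$ and vanishes on the negative half-line, so $g(0)=0$. Then \eqref{eq:main} gives $\E[(\widehat\lambda-\lambda)^2]=o((\log n)^2/n)$ uniformly on $\G$, and the constants are unchanged.
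\end{proof}

\section{Concluding remarks}\label{sec:conc}

With exponential gaps between probes and no record of the probe times, the bound $n^{-\eta/(1+\eta)}$ of \cite{R} can be improved to the orders in Theorem~\ref{thm:rate} and no further. Optimal orders require rates that range over many scales, but they do not require feedback. Feedback and intrusion affect only the constant. For $\eta>1$ they do so through the fraction of intervals that start with an empty system.

Several questions remain. The procedures use $\eta$, and the cost of adapting to it is not determined here. We have exact constants neither for $\eta\leq1$ nor for the class $\pc$. An unknown arrival rate combined with intrusive probes is not covered, because $\widehat\lambda$ relies on intervals that start empty. In Theorem~\ref{thm:exact} the leading term exceeds the neglected ones only by logarithmic factors, so the constants may be a poor guide at moderate sample sizes.

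Finally, the lower bounds rely on the probe times being unrecorded, and they do not apply to experiments with known times such as that of \cite{JK}. The intermediate case, in which the times are recorded by a clock of limited accuracy, is a natural next problem.

\end{document}
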